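# History Filtering in Finite Games: A Trichotomy and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Search in an imperfect information game starts from histories that explain the public observations. Solinas, Rebstock, Sturtevant and Buro (2023) gave an example in which constructing one such history is FNP-complete, and characterized the games in which all of them can be listed efficiently. This leaves open which games are hard for construction, counting and generation.

We divide all finite games into three types, recognizable in polynomial time. In type I, construction, counting and exact generation are efficient under every efficiently computable policy, even when public states are exponentially large. In type II, counting needs exponentially many evaluations of a black-box policy, but has polynomial-size circuits for each fixed policy. In type III, some fixed policy makes counting #P-complete. If every choice includes a publicly recognizable option, such as resigning, the same trichotomy governs construction, which is FNP-complete for some policy in *every* game of type III. Without that condition, we prove that tractability of construction and of generation is undecidable. We also give one finite zero-sum game in which construction is FNP-complete under the unique Nash equilibrium.

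## 1 Introduction

A player who searches ahead in a game with hidden information must first decide where the search begins. Many histories may agree with what has been seen, and the players' policies determine how likely each one is. Finding, counting and sampling these histories is called *history filtering*.

Solinas et al. (2023) began the complexity analysis of this task. Their Theorem 1 shows that construction is FNP-complete for some policy in a game built from 3-SAT. Their Theorem 2 shows that the histories of a public state can be enumerated in polynomial time exactly when the game is *sparse*, meaning that public states have polynomial size. Neither result says whether a given non-sparse game admits efficient construction or sampling. Moreover, the hard example is a family of games with at least $2^m$ world states, where $m$ grows with the formula. For each fixed $m$ it is tractable.

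We replace that example by a classification of fixed finite games. Two patterns in the transition graph determine the complexity. A *private fork* lets a player accumulate private information without bound, and a *public fork* lets the public record do the same. Filtering is easy if no player can make a choice after passing one of their private forks. It is hard, under the conditions of Theorem 1, if a player can make a choice after passing both kinds of fork. The remaining games form an intermediate class.

We then show that hardness can be forced by optimal play. Finally, we show that the one extra condition used in our hardness results for construction and generation cannot simply be removed: on arbitrary finite games, these problems have no decidable tractability criterion.

## 2 Background

This section fixes the model and reviews earlier work.

### 2.1 Finite Factored Observation Stochastic Games

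We use factored observation stochastic games (FOSGs; Kovařík et al., 2022) with finitely many world states and actions and with rational transition probabilities. The length of play is not bounded.

The **transition graph** has as vertices the set $\mathcal W$ of world states reachable from the initial state $w^0$. It has an edge $e=(w,a,w')$ whenever the legal joint action $a$ leads from $w$ to $w'$ with positive probability. Player $i$ has legal actions $\mathcal A_i(w)$ and **chooses** at $w$ if $|\mathcal A_i(w)|\ge2$. An inactive player has one null action, and terminal states have no actions.

Each edge has a public observation $o(e)$ and, for each player, a **view** $v_i(e)$ consisting of everything that player observes. As usual, $v_i(e)$ determines $o(e)$, the player's own action $a_i$, and $\mathcal A_i(w')$.

### 2.2 Histories, Policies, and Ranges

A **history** $h$ is a walk from $w^0$. Reading its labels gives its **public state** $o(h)$ and its **infostates** $v_i(h)$. For arbitrary walks we call these the *public word* and the *views*. Let $\mathcal H_S=\{h:o(h)=S\}$.

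A joint **policy** $\pi$ assigns a rational distribution over legal actions to each infostate. It is **efficient** if this distribution is computable in time polynomial in the length of the infostate. The **reach probability** $P^\pi(h)$ is the product of the chance and action probabilities along $h$. The **joint range** at $S$ is $P^\pi$ normalized on $\mathcal H_S$.

### 2.3 Filtering, Conditioning, and Automata

Richards and Amir (2012) gave a general exponential-time method for generating histories. Recent work learns approximate samplers (Solinas et al., 2025; Kubíček et al., 2026). The closest complexity results we know remain those of Solinas et al. (2023).

Related hardness is known for sequence models (Lin et al., 2021; Pachet and Roy, 2026). In particular, Pachet and Roy let an autoregressive model test a formula before emitting its last token, and our hard policies use the same device. Hązła et al. (2021) and Liu (2026) prove that computing Bayesian decisions is hard when a network or a signal circuit is part of the input. These works do not classify fixed transition systems.

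Several of our tools come from automata theory. A private fork is a version of the criterion of Weber and Seidl (1991) for exponential ambiguity. Lemma 1 adapts their argument, and our test for forks is the usual product construction (Allauzen et al., 2011). We also use Turakainen's (1969) conversion of weighted automata to probabilistic ones, and rounding to a narrow branching program in the style of Gopalan et al. (2011). Our undecidability proof for construction follows the idea of Peterson and Reif (1979) that separately informed players can be made to describe a computation, with a two-prover consistency test as in Fortnow et al. (1994).

## 3 History Computation in Finite Games

We first state the computational problems and then the graph properties that govern them. All proofs are in the supplementary material.

### 3.1 Problem Variants and Access to the Policy

The game $G$ is fixed, and the input is a public state $S$ of length $t$. The solutions of $\texttt{FILTER}(G,\pi)$, as defined by Solinas et al., are

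$$\mathrm{Sol}_\pi(S)=\{h\in\mathcal H_S:P^\pi(h)>0\}.$$

**Existence** asks whether this set is nonempty. **Construction** asks for a member if there is one, **counting** for its size, and **enumeration** for all its members. **Generation** asks for a sample from the joint range when the set is nonempty. We call generation **approximate** if total variation error $1/2$ is allowed. For efficient $\pi$, solutions have linear size and are verifiable in polynomial time, so the first three problems lie in NP, FNP and #P.

Besides fixed efficient policies, we consider **oracle algorithms**. These must work for every policy, and they access it by querying infostates. Their time is measured in $t$ and the bit length of the answers. Our query lower bounds allow randomization, with error probability $1/3$ for existence, construction and counting. They hold for infinitely many $t$.

### 3.2 Forks and Types

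A *loop* at $q$ is a walk from $q$ to $q$.

**Definition 1 (Forks).** A state $q$ is a **private fork** of player $i$ if two loops at $q$ have the same public word and different views for $i$. It is a **public fork** if two loops at $q$ have the same length and different public words.

If a state is a fork, so is every state in its strongly connected component: walk to the fork, take either loop, and walk back.

**Definition 2 (Types).** An *$i$-decision history* is a history ending at a state where $i$ chooses. A game has

- **type I** if, for every $i$, no $i$-decision history visits a private fork of $i$;
- **type III** if, for some $i$, an $i$-decision history visits both a private fork of $i$ and a public fork;
- **type II** otherwise.

For example, let chance toss coins until a random, publicly announced stopping time, after which a player publicly bets or passes. If nobody sees the coins, the game has type I. If only the player sees them, it has type II. If each such private toss is accompanied by a public toss, it has type III. None of the three games is sparse.

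The **skeleton** of a history records its length, its last state, and each edge that joins different components, together with that edge's position.

**Lemma 1.** *Histories of length at most $t$ have polynomially many skeletons. Let two histories have the same skeleton.*

*(a) If they visit no public fork, they have the same public word.*

*(b) If they have the same public word and visit no private fork of $i$, they have the same view for $i$.*

In the other direction, $n$ passes through a private fork give $2^n$ views with one public word. Thus a game has type I exactly when each public state contains polynomially many infostates *at which a choice is made*. Every sparse game has type I.

**Definition 3 (Overt games).** An edge $e$ **announces** action $a$ of player $i$ if every edge with public observation $o(e)$ leaves a state where $i$ chooses and has $i$ playing $a$. A game is **overt** if, whenever $i$ chooses at $w$, some edge leaving $w$ announces an action of $i$.

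A game is overt if it is public who chooses and what they choose. Hidden actions are also allowed. Any game becomes overt, with its type unchanged, when a public option to resign is added to each existing choice.

## 4 Complexity of Filtering in Finite Games

We now state the classification, and then show that hardness also occurs at equilibrium.

### 4.1 The Trichotomy

**Theorem 1.** *The type of a finite FOSG $G$ can be computed in polynomial time from its transition graph. Moreover:*

1. *In type I, oracle algorithms solve existence, construction and counting in polynomial time, exact generation in expected polynomial time, and enumeration with polynomial delay.*
2. *In type II, existence, construction and counting have polynomial-size circuits for every efficient policy.*
3. *In type III, some efficient policy makes counting #P-complete under Turing reductions. If $G$ is also overt, some efficient policy makes existence NP-complete and construction FNP-complete. In that case there is also an efficient policy with full support for which polynomial-time approximate generation implies $\mathrm{NP}=\mathrm{RP}$.*
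4. *In types II and III, oracle algorithms for counting need $2^{\Omega(t)}$ queries. If $G$ is also overt, so do oracle algorithms for existence, construction and approximate generation, the last even on policies with full support.*

The following characterizations are immediate.

**Corollary 1.** *An overt finite game has a polynomial-time oracle algorithm for construction if and only if it has type I. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, it has an efficient policy with FNP-complete construction if and only if it has type III. The corresponding statements for counting and #P-completeness hold for all finite games.*

For part 1, we merge histories that no future choice can distinguish. For part 3, the public fork spells a formula and the private fork spells an assignment. One policy must serve all formulas, so its behavior on a short formula must not disturb the histories of a longer one. The next lemma arranges this.

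**Lemma 2.** *Let player $i$ witness that $G$ has type III. There are an integer $B\ge2$, a state $w^*$ where $i$ chooses, and polynomial-time computable histories $h(y,x)$ ending at $w^*$, for $x,y\in\{0,1\}^n$ and $n\ge1$, with these properties.*

*(a) The public word $S_y=o(h(y,x))$ depends only on $y$ and has length at most $Bn$. The words $S_y$ and $v_i(h(y,x))$ can be recognized and decoded to $y$ and $(y,x)$ in polynomial time.*

*(b) There is a polynomial-time decidable set of admissible strings $y$ whose words $S_y$ form a prefix-free set. For each length that is a power of $B$, at most one string is inadmissible.*

Counting in a game that is not overt has a further difficulty. Each assignment is represented by many histories, and the multiplicities can differ exponentially. We make the policy regroup infostates into classes of nearly equal total multiplicity.

### 4.2 FNP-Completeness at Equilibrium

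The policies in Theorem 1 ignore the rewards. The next result shows that the rewards can make a hard policy unavoidable.

**Theorem 2.** *There is a finite two-player zero-sum FOSG that ends with probability one and has a unique Nash equilibrium $\pi$. This policy is deterministic and efficient, and construction for $\texttt{FILTER}(G,\pi)$ is FNP-complete.*

The game has a single decision, whether to bet. The bettor's expected payoff is positive exactly when their private signals satisfy a formula spelled by the public signals.

## 5 Filtering in Games That Are Not Overt

When choices can be concealed, a public state may have an easy explanation alongside the hard ones. The type then no longer determines the cost of construction. With one decision maker, applying the fork criterion to a larger graph still gives a complete answer.

**Theorem 3.** *Let $G$ be a finite FOSG in which only one player ever chooses. Either construction has a polynomial-time oracle algorithm, or it needs $2^{\Omega(t)}$ queries. It is decidable which case holds.*

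This result extends neither to two decision makers nor to generation.

**Theorem 4.** *The following properties of finite FOSGs are undecidable.*

*(a) Construction has a polynomial-time oracle algorithm. This is undecidable already for two players.*

*(b) Approximate generation has an expected polynomial-time oracle algorithm. This is undecidable already for one player.*

*They remain undecidable if a separate algorithm is allowed for each efficient policy, assuming $\mathrm P\ne\mathrm{NP}$ in (a) and $\mathrm{RP}\ne\mathrm{NP}$ in (b).*

## 6 Discussion and Conclusions

The number of histories in a public state determines the cost of listing them. For the other filtering problems, what matters is how much private information can reach a decision. This gives a decidable classification of counting in all finite games and of construction in overt games. In overt games it also determines when a general-purpose sampler can be efficient. Theorem 4 shows that some restriction on the games is necessary for the last two results.

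All our bounds are worst-case over public states. We do not classify generation under a fixed policy in type II, or families of games with growing state spaces, such as card games with growing decks. The payoff gaps in Theorem 2 can be exponentially small, so that theorem does not address approximate equilibria.

## References

- C. Allauzen, M. Mohri, A. Rastogi. General algorithms for testing the ambiguity of finite automata and the double-tape ambiguity of finite-state transducers. *Int. J. Found. Comput. Sci.*, 2011.
- L. Fortnow, J. Rompel, M. Sipser. On the power of multi-prover interactive protocols. *Theor. Comput. Sci.*, 1994.
- P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, E. Vigoda. An FPTAS for #Knapsack and related counting problems. *FOCS*, 2011.
- J. Hązła, A. Jadbabaie, E. Mossel, M. A. Rahimian. Bayesian decision making in groups is hard. *Operations Research*, 2021.
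- V. Kovařík, M. Schmid, N. Burch, M. Bowling, V. Lisý. Rethinking formal models of partially observable multiagent decision making. *Artificial Intelligence*, 2022.
- O. Kubíček, V. Lisý, T. Sandholm. Test-time reinforcement learning in imperfect information games. arXiv:2608.30635, 2026.
- C.-C. Lin, A. Jaech, X. Li, M. Gormley, J. Eisner. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.
- Y. Liu. On the complexity of Bayesian signal processing. arXiv:2608.29840, 2026.
- F. Pachet, P. Roy. Hidden biases in conditioning autoregressive models. arXiv:2604.07855, 2026.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- G. Peterson, J. Reif. Multiple-person alternation. *FOCS*, 1979.
- M. Richards, E. Amir. Information set generation in partially observable games. *AAAI*, 2012.
- G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. *MFCS*, 2025.
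- C. Solinas, D. Rebstock, N. Sturtevant, M. Buro. History filtering in imperfect information games: algorithms and complexity. *NeurIPS*, 2023. arXiv:2311.14651.
- C. Solinas et al. Neural Bayesian filtering. arXiv:2510.03614, 2025.
- P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.*, 1969.
- A. Weber, H. Seidl. On the degree of ambiguity of finite automata. *Theor. Comput. Sci.*, 1991.

## Supplementary Material

Constants and polynomials below may depend on the fixed game.

### A Query Bound

All our query lower bounds use the standard argument for unstructured search.

**Lemma 3.** *Let $s_x$, for $x\in\{0,1\}^n$, be distinct infostates of one player, all of the same length. Let $\pi^x$ differ from $\pi^0$ only at $s_x$. Fix an input and an oracle algorithm making at most $Q$ queries. Suppose that for every $x$ it either distinguishes $\pi^x$ from $\pi^0$ with advantage at least $1/5$, or under $\pi^x$ outputs a history through $s_x$ with probability at least $1/5$. Then $Q+1\ge2^n/5$.*

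*Proof.* Say that a run *touches* $s_x$ if it queries $s_x$ or outputs a history through it. A run touches at most $Q+1$ of these infostates. So under $\pi^0$, some $s_x$ is touched with probability at most $(Q+1)/2^n$. With the same random bits, the runs under $\pi^0$ and $\pi^x$ coincide unless $s_x$ is queried. Both quantities in the statement are therefore at most $(Q+1)/2^n$. ∎

In each application the advantage or probability is at least $3/10$. Cutting off runs at twenty times a bound on the expected number of queries therefore extends the lower bounds to expected cost.

### Proofs of Theorems

**Lemma 1 (Skeletons).**

*Proof.* A walk changes component fewer than $|\mathcal W|$ times, so there are $O(t^{|\mathcal W|})$ skeletons.

Two histories with the same skeleton use the same edges between components. Inside each component, their segments have the same endpoints and the same length. Append a common return walk to the two segments to obtain two loops of equal length. If the segments have different public words, these loops form a public fork. If they have equal public words and different views, the loops form a private fork. ∎

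The proof applies to any finite rooted graph whose edges carry observations and views.

**Lemma 2 (Encoding).**

*Proof.* Take an $i$-decision history through both forks, ending at $w^*$, and split it at the two forks as $\alpha\gamma\beta$. Let $c_0,c_1$ be the loops of the private fork and $d_0,d_1$ those of the public fork. Write $c_x=c_{x_1}\cdots c_{x_n}$, and define $d_y$ likewise. Set

$$h(y,x)=\begin{cases}\alpha\,c_x\,\gamma\,d_y\,\beta&\text{if the private fork comes first,}\\ \alpha\,d_0^{\,n}\,d_y\,\gamma\,c_x\,\beta&\text{otherwise.}\end{cases}$$

The length is a strictly increasing affine function of $n$, so it is at most $Bn$ for some integer $B\ge2$. It determines $n$ and the position of every loop. Part (a) follows from $o(c_0)=o(c_1)$, $v_i(c_0)\ne v_i(c_1)$ and $o(d_0)\ne o(d_1)$.

Let $\omega$ be the infinite word $o(\alpha c_0c_0\cdots)$ in the first case and $o(\alpha d_0d_0\cdots)$ in the second. Each $S_y$ agrees with $\omega$ on its first $|y|$ letters. Call $y$ admissible if $|y|$ is a power of $B$ and $S_y$ is not a prefix of $\omega$. Distinct strings of equal length have distinct public words of equal length, so at most one string of each such length is excluded.

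If $y',y$ are admissible and $|y'|<|y|$, then $|S_{y'}|\le B|y'|\le|y|$. If $S_{y'}$ were a prefix of $S_y$, it would be a prefix of $\omega$, contrary to admissibility. ∎

**Theorem 1 (Trichotomy).**

*Proof.* **Computing the type.** Form the graph on $\mathcal W^2$ whose edges are pairs $(e,e')$ with $o(e)=o(e')$. A state $q$ is a private fork of $i$ exactly when the component of $(q,q)$ contains an edge with $v_i(e)\ne v_i(e')$. For public forks, allow all pairs and look for one with $o(e)\ne o(e')$. The conditions of Definition 2 are then reachability tests.

**Part 1.** Call a state *$i$-relevant* if a state where $i$ chooses can be reached from it in zero or more steps. Let $\mathcal D_i$ be the set of views $v_i(h)$ such that $o(h)$ is a prefix of $S$ and $h$ ends at an $i$-relevant state. This set is closed under prefixes.

In type I, these histories visit no private fork of $i$. Lemma 1(b) therefore gives $|\mathcal D_i|\le\mathrm{poly}(t)$. We compute $\mathcal D_i$ by breadth-first search on pairs (view, last state), discarding states that are not $i$-relevant.

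Map each history $h$ whose public word is a prefix of $S$ to the node

$$(|h|,\ \text{last state of }h,\ m_1,\dots,m_N),\qquad m_i=\begin{cases}v_i(h)&\text{if }v_i(h)\in\mathcal D_i,\\ \bot&\text{otherwise,}\end{cases}$$

where $N$ is the number of players. By prefix closure, the node of $he$ is determined by $e$ and the node of $h$. We can thus build a layered multigraph of polynomial size whose paths from the root to layer $t$ correspond bijectively to $\mathcal H_S$.

If $i$ chooses at a node, then $m_i\ne\bot$. So we can weight each edge by its chance probability times its action probabilities, and each path then has weight $P^\pi(h)$. Delete the edges of weight zero, and then the nodes that cannot reach layer $t$. Path search, path counting and depth-first traversal solve existence, construction, counting and enumeration.

For generation, compute backwards the total weight $Z(\nu)$ of the paths from each node $\nu$ to layer $t$. From $\nu$, follow an edge of weight $r$ into $\nu'$ with probability $rZ(\nu')/Z(\nu)$. These factors telescope to the joint range. All numbers have polynomial bit length, since the product of all edge denominators is a common denominator. Each random choice can therefore be made exactly in expected polynomial time.

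**Part 2.** We give a polynomial-time algorithm with polynomial advice depending only on $t$. For each skeleton $\sigma$ of length at most $t$, the advice contains the number $n_\sigma$ of positive-probability histories with that skeleton. If $n_\sigma>0$, it also contains one such history $g_\sigma$. We ignore skeletons with $n_\sigma=0$.

First consider a skeleton of length $t$ that avoids public forks. By Lemma 1(a), it contributes $n_\sigma$ solutions if $o(g_\sigma)=S$, and none otherwise.

Every other solution has a unique *entry*, its shortest prefix ending at a public fork. Entries are nonempty, since $w^0$ is not a public fork in type II. The last edge of an entry joins different components, and whether a history is an entry depends only on its skeleton. Applying Lemma 1(a) with that edge removed shows that entries with the same skeleton have the same public word.

Fix an entry skeleton $\sigma$ ending at $q$, with $o(g_\sigma)$ a prefix of $S$. Since $G$ does not have type III, no $i$-decision history extending such an entry visits a private fork of $i$. This has two consequences:

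- The game started at $q$ has type I.
- If $q$ is $i$-relevant, all entries with skeleton $\sigma$ have the same view for $i$, by Lemma 1(b).

By the second fact, all $n_\sigma$ entries have the same positive-probability continuations. By the first, part 1 counts and constructs the continuations that match the rest of $S$, using the policies $s\mapsto\pi_i(v_i(g_\sigma)s)$. Multiplying by $n_\sigma$ and summing over skeletons solves counting. Any skeleton with a positive contribution supplies a solution.

**Part 3: coding formulas.** We use Lemma 2. A *code* for a CNF formula $\varphi$ with $m$ variables is an admissible string $y=b\,1^k0\langle\varphi\rangle$ of length $n\ge3m$. Here $b$ is a spare bit, $k$ is arbitrary, and $\langle\varphi\rangle$ is a binary encoding. By padding to a power of $B$ and trying both values of $b$, we can find a code in polynomial time, with $n$ above any prescribed constant.

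Fix an edge $e^*$ leaving $w^*$, with observation $o^*$, on which $i$ plays $a$. If $G$ is overt, choose $e^*$ so that it announces $a$. The instance for $\varphi$ is $S_yo^*$, and $t$ denotes its length.

Our policies will be uniform except at infostates of $i$ whose public word is $S_y$ for a code $y$. By prefix-freeness, a history in $\mathcal H_{S_yo^*}$ can meet such an infostate only at its last step.

**Part 3: existence, construction and generation.** Let $G$ be overt. Call an infostate with public word $S_y$ *good* if it equals $v_i(h(y,x))$ and the first $m$ bits of $x$ satisfy $\varphi$. At every other infostate with that public word where $i$ chooses and $a$ is legal, give $a$ probability $\delta$ and divide the rest equally. For both values of $\delta$ used below, this policy is efficient by Lemma 2.

Let $p>0$ be the least probability of an edge under the uniform policy. If $\varphi$ is satisfiable, some history $h(y,x)e^*$ passes through a good infostate and has probability at least $p^t$.

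Every history in $\mathcal H_{S_yo^*}$ ends with $i$ choosing $a$. The probabilities of all histories of length $t-1$ sum to at most one. Hence the histories in $\mathcal H_{S_yo^*}$ that miss the good infostates have total probability at most $\delta$.

Take $\delta=0$. A solution exists exactly when $\varphi$ is satisfiable, and every solution decodes to a satisfying assignment. This proves NP- and FNP-completeness.

Take instead $\delta=p^t/4$. The policy has full support. For satisfiable $\varphi$, the joint range gives probability at least $4/5$ to histories through good infostates. An approximate generator then produces a verifiable satisfying assignment with probability at least $3/10$, which puts SAT in RP.

**Part 3: counting.** Now let $G$ be any game of type III, and fix a code $y$. Let $\mu(x)\ge1$ be the number of histories in $\mathcal H_{S_yo^*}$ whose last step has $i$ playing $a$ at $v_i(h(y,x))$. We will define a set $Y\subseteq\{0,1\}^n$ depending on $y$. At the infostates with $x\in Y$, the policy is uniform on the actions other than $a$. Elsewhere it is uniform. Then

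$$|\mathrm{Sol}_\pi(S_yo^*)|=|\mathcal H_{S_yo^*}|-\sum_{x\in Y}\mu(x).\tag{1}$$

The first term on the right is computable by counting labeled walks.

For fixed $y$, the view of $h(y,x)$ consists of a fixed prefix, the blocks $v_i(c_{x_j})$, and a fixed suffix. Counting the walks with these labels gives

$$\mu(x)=u\,C_{x_1}\cdots C_{x_n}\,z.$$

The vectors and matrices are nonnegative and integral, have dimension $|\mathcal W|$, and are computable in polynomial time. All partial products have entries at most $2^{O(n)}$.

Compute $uC_{x_1}\cdots C_{x_n}$ from left to right, rounding every entry down to its leading $\lceil\log_2n\rceil+2$ binary digits after each multiplication. Each rounding retains at least a fraction $1-1/(2n)$ of the entry. By nonnegativity, the final vector lies coordinatewise between half the exact vector and the exact vector.

A rounded entry has $O(n^2)$ possible values. The rounded vectors thus form a deterministic layered graph of polynomial size that reads $x$. Let $X$ be the set of strings leading to the final node reached by the most strings, with ties broken lexicographically. This node is found by path counting, and $|X|\ge2^n/\mathrm{poly}(n)$. The values of $\mu$ on $X$ are within a factor of two of each other. Hence, with $Z=\sum_{x\in X}\mu(x)$,

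$$\mu(x)\le 2Z/|X|\qquad(x\in X).\tag{2}$$

Using lexicographic order, define for $x\in X$

$$L(x)=\sum_{x'\in X,\ x'<x}\mu(x'),\qquad g(x)=\left\lfloor\frac{2^mL(x)}Z\right\rfloor\in\{0,\dots,2^m-1\}.$$

We can sum $\mu$ over the members of $X$ with a given prefix by propagating *exact* vector sums through the layered graph. The number $Z$ is one such sum, and $L(x)$ is a total of at most $n$ of them. So $g$ is computable in polynomial time. Read $g(x)$ as an assignment and let $Y=\{x\in X:g(x)\text{ satisfies }\varphi\}$. The resulting policy is efficient.

The intervals $[L(x),L(x)+\mu(x))$ partition $[0,Z)$. A fiber of $g$ consists of those intervals whose left endpoints lie in one window of length $Z/2^m$. By (2), their total length differs from $Z/2^m$ by at most $2Z/|X|$. Writing $\#\varphi$ for the number of satisfying assignments, we obtain

$$\left|\frac{2^m}{Z}\sum_{x\in Y}\mu(x)-\#\varphi\right|\le\frac{2^{2m+1}}{|X|}\le\mathrm{poly}(n)\,2^{-n/3}<\frac12$$

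for large $n$. One counting query and (1) therefore determine $\#\varphi$.

**Part 4.** Split an $i$-decision history at a private fork of $i$ as $\alpha\beta$. The histories $\alpha c_x\beta$ share a public word $S$ of length $\Theta(n)$ and have distinct views $s_x$. Choose $e^*$, $a$ and $o^*$ at their last state as in part 3, and use the input $So^*$.

For counting, let $\pi^0$ be uniform and let $\pi^x$ exclude $a$ at $s_x$. The count is strictly smaller under $\pi^x$, so Lemma 3 applies.

In an overt game, let $\pi^0$ give $a$ probability $\delta$ at every infostate with public word $S$ where $i$ chooses and $a$ is legal, and be otherwise uniform. Let $\pi^x$ restore the uniform distribution at $s_x$. For $\delta=0$, there is no solution under $\pi^0$, while under $\pi^x$ solutions exist and all pass through $s_x$. For $\delta=p^t/4$, the policies have full support, and the joint range under $\pi^x$ passes through $s_x$ with probability at least $4/5$. Lemma 3 gives the remaining three bounds. ∎

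**Theorem 2 (Hardness at equilibrium).**

*Proof.* Let $\Lambda$ be the alphabet whose letters consist of a private bit $b$ and a public part. The public part is a symbol $\ell\in\{0,1,*\}$ and three binary flags, *end*, *first* and *second*.

The *end* flags divide a word $s\in\Lambda^*$ into blocks. Let $\chi(s)=1$ if every completed block has a letter with $b=\ell$, and $\chi(s)=0$ otherwise. A deterministic finite automaton computes $\chi$. Let $U(s)$ and $V(s)$ be the binary numbers spelled by the private bits at positions flagged *first* and *second*, respectively. Define

$$f(s)=2\chi(s)-1-2\,(U(s)-V(s))^2.$$

Testing equality by a squared difference is a standard device for probabilistic automata (see Rote, 2025). The integer $f(s)$ is odd, and it is positive exactly when $\chi(s)=1$ and $U(s)=V(s)$.

Let $r(s)$ be the row vector consisting of the indicator vector of the automaton's state, followed by $U,V,U^2,UV,V^2$. The indicator coordinates sum to one. A letter either fixes $U$ or replaces it by $2U+b$, and likewise for $V$. Hence $r(s\lambda)=r(s)M_\lambda$ for nonnegative integer matrices $M_\lambda$. Also, $r(\varepsilon)$ is a unit vector, and $f(s)=r(s)z$ for a fixed integer vector $z$. Choose a rational $c>0$ such that every $cM_\lambda$ has row sums at most one. Send the missing probability to a new absorbing coordinate whose entry in $z$ is zero.

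The world state holds a hidden coordinate $j$, initially that of $r(\varepsilon)$, and the last symbol drawn. At each step, chance draws uniformly from $\Lambda\cup\{\mathrm{stop}\}$. A letter $\lambda$ moves $j$ according to $cM_\lambda$. Its public part is announced, and its private bit is shown to player 1. After *stop*, which is public, player 1 publicly bets or passes, and the game ends. A bet transfers $z_j$ from player 2 to player 1, and a pass transfers nothing. Player 2 makes no choices.

Given the letters $s$, a bet has expected payoff $c^{|s|}f(s)\ne0$. Every decision infostate has positive probability, independently of the policy. The unique equilibrium therefore bets exactly when $f(s)>0$, which is an efficient rule.

Take a CNF formula with $m$ variables and $k\ge2$ clauses, none containing complementary literals. Form a public word with $k$ blocks of $m$ letters. At position $l$ of block $j$, set $\ell=1$ or $\ell=0$ if variable $l$ occurs positively or negatively in clause $j$, and set $\ell=*$ otherwise. Flag all blocks but the last as *first*, and all blocks but the first as *second*. Append *stop* and *bet*.

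Let $x^1,\dots,x^k\in\{0,1\}^m$ be the private blocks. Then $U=V$ means $x^1\cdots x^{k-1}=x^2\cdots x^k$, which says that all blocks are equal. The condition $\chi=1$ says that $x^j$ satisfies clause $j$ for every $j$. So every solution spells a satisfying assignment, and every satisfying assignment occurs in a solution. ∎

**Theorem 3 (One decision maker).**

*Proof.* All views are those of the player who chooses. Call the view of a history *live* if every action it records had positive probability when taken. A history has positive probability exactly when its view is live, and a history with a given view can be found by graph search. It therefore suffices to find a live view with public word $S$.

Let $K(s)$ be the set of last states of the histories with view $s$, and let $\mathcal K$ be the finite family of these nonempty sets. The states in $K(s)$ have the same legal actions. For a view letter $v$, the set $K(sv)$ depends only on $K=K(s)$ and $v$. We write it as $K\cdot v$.

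For an observation $o$ and a family $F\subseteq\mathcal K$, call an action *$(o,F)$-forcing* at $K$ if $K\cdot v\in F$ for some letter $v$ with that action and observation. Let $\Phi_o(F)$ consist of the nonterminal $K$ at which every legal action is $(o,F)$-forcing. Define

$$F(\varepsilon)=\mathcal K,\qquad F(ou)=\Phi_o(F(u)).$$

By induction, a live view $s$ with $K(s)\in F(u)$ can be extended to a live view along $u$, using one query per step. This solves the instance if $\{w^0\}\in F(S)$.

Suppose $\{w^0\}\notin F(S)$. At a view whose remaining public word is $ou$, call an action *forcing* if it is $(o,F(u))$-forcing, and *safe* otherwise. Call the view *critical* if all its recorded actions were safe and some action is now forcing. The last action of any solution is forcing, so every solution has a first forcing action. Thus a solution exists exactly when some live critical view has a forcing action of positive probability. From such a view we can construct a solution as above.

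Define a finite graph $\Gamma$ with a root and vertices $(K,F)$, where $F$ ranges over the computable finite set of families $F(u)$.

- The root has an edge, with a common dummy label, to each $(\{w^0\},F)$ with $\{w^0\}\notin F$.
- There is an edge from $(K,\Phi_o(F))$ to $(K\cdot v,F)$, labeled $(o,v)$, whenever $v$ has observation $o$, $K\cdot v\ne\emptyset$, and the action in $v$ is not $(o,F)$-forcing at $K$.
- The vertex $(K,\Phi_o(F))$ is a *target* if some action is $(o,F)$-forcing at $K$.

Every critical view labels a walk from the root to a target. Conversely, take such a walk with public word $S'$, whose target is witnessed by $(o,F(u))$. By backward induction, the second coordinates along the walk are the families $F(\cdot)$ of the suffixes of $S'ou$. Its view is therefore critical for $S'ou$.

Suppose no walk from the root to a target visits a private fork of $\Gamma$. By Lemma 1 and the search in part 1 of Theorem 1, we can list in polynomial time a set containing all critical views for $S$. Testing them solves construction.

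Otherwise, the fork gives $2^n$ critical views $s_x$ of equal length for one $S$ of length $O(n)$. Let $\pi^0$ play only safe actions wherever there is one. Along $S$, safe actions keep $K(s)$ outside the family $F(\cdot)$ of the remaining word. So a safe action remains available at every nonterminal view before the end of $S$, and $\pi^0$ has no solution. Let $\pi^x$ also allow a forcing action at $s_x$. It has solutions, and all of them pass through $s_x$. Lemma 3 applies.

The graph $\Gamma$ is computable from $G$, so the case distinction is decidable. ∎

**Theorem 4 (Undecidability).**

*Proof of (a).* Let $M$ be a Turing machine on a blank one-way infinite tape. Normalize it so that it never leaves the tape and, if it halts, it stays on a blank first cell in a unique halting state. Let $D(r,c)$, for $r,c\ge1$, describe cell $c$ at time $r$, including the machine's state if the head is there. Let $D(r,0)$ be an end marker. There is a local rule $\rho$ with

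$$D(r+1,c)=\rho\big(D(r,c-1),D(r,c),D(r,c+1)\big).$$

Also, $D(r,n+1)$ is blank for $r\le n$. The machine halts exactly when $D(n,1)$ is the halting symbol for some $n$.

The game begins with a test. Player 1 privately receives a cell $(r,c)\in[n]^2$. Player 2 privately receives one of $(r,c-1)$, $(r,c)$, $(r,c+1)$ and $(r+1,c)$ that lies in $[n]^2$. A cell is sent over $n$ steps as two binary tracks, each containing a single 1.

One finite automaton recognizes the valid pairs of cells for all $n$. It can also record which of the four cases holds, and whether $r$ and $c$ equal $1$ or $n$. Chance feeds it uniformly random letters, each publicly seen as a tick. In an accepting state, chance instead announces the end of the questions with probability $1/2$.

The players then answer privately, player 1 with a triple $(\xi_-,\xi_0,\xi_+)$ and player 2 with one symbol. They pass if all of the following hold:

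- Player 2's symbol is $\xi_-$, $\xi_0$, $\xi_+$ or $\rho(\xi_-,\xi_0,\xi_+)$, according to the case.
- If $c=1$, then $\xi_-$ is the end marker. If $c=n$, then $\xi_+$ is blank.
- If $r=1$, then $\xi_0=D(1,c)$, which depends only on whether $c=1$.
- If $(r,c)=(n,1)$, then $\xi_0$ is the halting symbol.

The verdict is revealed only privately. After a pass, play continues in a fixed one-player overt game $H$ of type III. After a failure, nobody chooses again, and chance emits uniformly random letters from the public alphabet of $H$.

Suppose deterministic answers pass every test of size $n$. By induction on $r$, player 2's answers equal $D$ on $[n]^2$, and so $M$ halts. Conversely, if $M$ halts, truthful answers pass every test of some size $n_0$.

Suppose $M$ does not halt. Given a public state with $n$ ticks that includes the answering step, select an answer of positive probability for each player and each cell. One of the $O(n^2)$ tests fails on these answers. Find it, and let chance emit the rest of the public state. Shorter public states involve no choices and are solved by graph search. This is a polynomial-time oracle algorithm.

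Suppose $M$ halts. Let the players answer truthfully at size $n_0$. Prefixing an instance for $H$ with the public word of that test reduces construction in $H$ to construction in the new game. By Theorem 1, construction needs $2^{\Omega(t)}$ queries and is FNP-complete for some efficient policy. Deciding either version of property (a) would thus decide the halting problem.

*Proof of (b).* We use the following known result (Paz, 1971; see Rote, 2025). Given a probabilistic finite automaton with rational probabilities, it is undecidable whether some word $u$ has acceptance probability $A(u)>1/2$.

In our game, chance first secretly selects a *real* or a *fake* mode with equal probability. It then announces uniformly random symbols from the automaton's alphabet together with two symbols, *check* and *go*. Letters are fed to a hidden copy of the automaton. At *check*, play continues in real mode if the copy accepts, and in fake mode with probability $1/2$. The copy is then restarted. If play does not continue, it ends publicly.

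After *go*, chance draws pairs of uniform bits, one public and one private to the player, and stops publicly with probability $1/2$ at each step. The player then privately chooses a bit. The game ends by announcing this bit in real mode, and a fair coin in fake mode.

Given all public observations before the last, with checked words $u_1,\dots,u_k$, the odds of real mode to fake mode are

$$R=\prod_{j=1}^k2A(u_j).$$

Suppose $A(u)\le1/2$ for all $u$, so that $R\le1$. No choice is made before the last step. The history up to that step can therefore be sampled exactly from its conditional distribution, as in part 1 of Theorem 1. Simulate the last step, and start again if its announcement differs from the input. Fake mode alone gives acceptance probability at least $1/4$. Public states without this last step involve no choices. We obtain an exact oracle generator running in expected polynomial time.

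Suppose instead that $A(u)>1/2$ for some $u$. Checking this word $O(n)$ times gives $R\ge2^{n+1}$. Follow these checks by $n$ pairs of bits and the final announcement 1. Suppose the player answers 1 exactly on a nonempty set $Y$ of private strings. Real and fake mode then have weights proportional to $R|Y|2^{-n}\ge2$ and $1/2$. The private string thus lies in $Y$ with probability at least $4/5$.

Taking $Y=\{x\}$, and comparing with the policy that always answers 0, gives $2^{\Omega(t)}$ queries by Lemma 3. Taking $Y$ to be the strings that satisfy a formula spelled by the public bits gives an efficient policy for which polynomial-time approximate generation implies $\mathrm{NP}=\mathrm{RP}$. Deciding either version of property (b) would thus decide the automaton problem. ∎
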